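# Uniform Speed Limits and Exponential Acceleration for the Shrinking Projection Relaxed Inertial Tseng-Type Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammad, ur Rehman, and De la Sen added a shrinking projection (SP) step to the relaxed inertial Tseng-type (RITT) algorithm in order to accelerate it. We study how far their iterates can travel in $N$ steps. If the inertia satisfies $\Lambda\le 1/2$, this distance is at most linear in $N$, uniformly over monotone inclusions with a given Lipschitz constant that are started in the domain of the operator. For unconstrained $L$-smooth convex minimization with stepsizes at most $1/(50L)$ and arbitrary starting pairs, we find the exact threshold $\Lambda_*=\sqrt{2\sqrt3-3}=0.6812\ldots$. Below it, the linear bound holds, and iterates started at rest travel at most a constant times as far as those of the gradient method. Above it, for every $N$ there is a convex problem in $\mathbb R^3$ that the algorithm solves exactly in $N+1$ iterations, whereas RITT with inertia in $[0,1]$ needs exponentially many.

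## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and consider the inclusion

$$0\in Mx,\qquad M=A+B, \tag{1}$$

where $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, $B$ is maximal monotone, and $\Omega=M^{-1}(0)$ is nonempty. The choice $A=\nabla f$, $B=\partial F$ gives convex minimization.

Tseng [3] added a correction step to the forward-backward method [2], which removed the need for cocoercivity of $A$. Alvarez and Attouch [4] brought inertia into proximal iterations. Abubakar et al. [5] combined these devices with relaxation in the RITT algorithm. It computes

$$\begin{cases}w_n=x_n+\Lambda(x_n-x_{n-1}),\\ \psi_n=(I+\ell_nB)^{-1}(w_n-\ell_nAw_n),\\ \phi_n=(1-\beta)w_n+\beta\psi_n+\beta\ell_n(Aw_n-A\psi_n),\end{cases} \tag{2}$$

and sets $x_{n+1}=\phi_n$.

Another line of work obtains strong convergence by projecting the starting point onto outer approximations of $\Omega$. Examples are the method of Solodov and Svaiter [6] and the SP method of Takahashi et al. [7]. Hammad et al. [1] joined (2) with the SP step and the stepsize rule of Yang and Liu [8]. They allowed every constant $\Lambda\ge0$, gave a strong convergence theorem, and supported the claim of acceleration by experiments.

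Related inertial schemes appear in [9], and Alves et al. [10] proved upper complexity bounds for inertial versions of [6]. The closest lower bounds known to us are those of Pang [11], who exhibited particular problems on which Haugazeau-type methods are slow. Such examples leave open how large the gain can be on a favorable problem. To limit that gain, one needs a bound that holds on every problem.

Put $t_N=\ell_1+\dots+\ell_N$. We ask whether

$$\|x_{N+1}-x_1\|\le K\big(\|x_1-x_0\|+t_N\operatorname{dist}(0,Mx_1)\big) \tag{3}$$

holds with one constant $K$ for all $N$ and all problems in a class. If so, and if $x_0=x_1\notin\Omega$, then halving the distance to $\Omega$ takes at least

$$\frac{\operatorname{dist}(x_1,\Omega)}{2K\ell_1\operatorname{dist}(0,Mx_1)}$$

iterations on each problem of the class. The difficulty is that a shallow cut can move a projection a long way, and inertia feeds this movement into the next cut.

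Let $\Lambda_*=\sqrt{2\sqrt3-3}$, the positive root of $\Lambda^4+6\Lambda^2=3$. We prove three results.

- If $\Lambda\le1/2$ and $x_1\in\operatorname{dom}B$, then (3) holds with $K$ depending only on the parameters of the algorithm and on $\ell_1L$ (Theorem 1). This range contains both inertial values tested in [1].
- If $B=0$, $A=\nabla f$, and $\ell_1L\le1/50$, then a stronger form of (3) holds for all $\Lambda<\Lambda_*$ (Theorem 2).
- For every $\Lambda>\Lambda_*$, inequality (3) fails in that same class by a factor exponential in $N$. The smooth example has $x_0\ne x_1$. A polyhedral example has $x_0=x_1$, provided that the parameter $\rho$ of the stepsize rule is at most $2/5$ (Theorem 3).

Some tools have known antecedents. Combining inequalities between inner products into sums of squares follows the practice of performance estimation [12]. Comparing cuts with sublevel sets is familiar from level methods [13]. Rotating trajectories were used as extremal examples for the heavy-ball method in [14, 15].

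## 2. Preparatory Lemmas

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\hat z=z/\|z\|$ for $z\ne0$. The operator $M$ in (1) is maximal monotone [16].

**Lemma 1** (see [16]). *If $x=P_C0$ and $\eta\in C$, then*

$$2\langle x,\eta-x\rangle=\|\eta\|^2-\|x\|^2-\|\eta-x\|^2\ge0. \tag{4}$$

**Lemma 2** (see [16, Chapter 23]). *Let $q\in M0$. Put $z(s)=(I+sM)^{-1}0$ for $0<s<\infty$, $z(0)=0$, and $z(\infty)=P_\Omega0$. Then $z$ is norm continuous on $[0,\infty]$. For $0<s<\infty$, we have $-z(s)/s\in Mz(s)$ and $\|z(s)\|\le s\|q\|$.*

**Lemma 3** (see [16, Chapter 18]). *If $f$ is convex with an $L$-Lipschitz gradient, then*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2. \tag{5}$$

## 3. A Speed Limit for the Shrinking Projection Algorithm

**Algorithm 1** ([1]). Choose $x_0,x_1\in\mathcal H$, $\rho,\beta\in(0,1)$, $\Lambda\ge0$, and $\ell_1>0$. Set $C_1=\mathcal H$. For $n\ge1$:

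**St. (i).** Compute $w_n,\psi_n,\phi_n$ by (2). If $w_n=\psi_n$, stop, since $w_n\in\Omega$.

**St. (ii).** Set $\ell_{n+1}=\min\{\ell_n,\rho\|w_n-\psi_n\|/\|Aw_n-A\psi_n\|\}$, with $\ell_{n+1}=\ell_n$ if the denominator vanishes.

**St. (iii).** With $\sigma_n=\rho\ell_n/\ell_{n+1}$ and $\Delta_n=2(1-\sigma_n)-\beta(1-\sigma_n)^2$, set

$$H_n=\{\eta:\|\phi_n-\eta\|^2\le\|w_n-\eta\|^2-\beta\Delta_n\|w_n-\psi_n\|^2\}.$$

**St. (iv).** Set $C_{n+1}=C_n\cap H_n$ and $x_{n+1}=P_{C_{n+1}}x_1$.

Expanding $\|w_n-\eta\|^2$ and $\Delta_n$ gives the formulas of [1, Algorithm 1]. In [1], $\Lambda$ also denotes a cocoercivity constant; here it is only the inertia. Estimates for $x_{N+1}$ are asserted whenever that iterate is defined.

**Lemma 4.** *Put $r_n=w_n-\psi_n$, $e_n=\ell_n(Aw_n-A\psi_n)$, and $d_n=r_n-e_n$. Then $d_n\in\ell_nM\psi_n$, $\sigma_n=\max\{\rho,\|e_n\|/\|r_n\|\}$, and*

$$H_n=\big\{\eta:2\langle d_n,w_n-\eta\rangle\ge\beta\|d_n\|^2+\Delta_n\|r_n\|^2\big\}=\{\eta:\langle d_n,\eta-\psi_n\rangle\le\Gamma_n\}, \tag{6}$$

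*for a number $\Gamma_n$ satisfying*

$$\Gamma_n\ge\frac{1-\beta}{2\sigma_n}\|e_n-\sigma_nr_n\|^2. \tag{7}$$

*In particular, $\psi_n\in H_n$ and $\Omega\subset H_n$.*

*Proof.* The first two claims follow from the definitions. Substituting $\phi_n=w_n-\beta d_n$ gives (6), with

$$\Gamma_n=(1-\beta)\big(\sigma_n\|r_n\|^2-\langle e_n,r_n\rangle\big)+\tfrac\beta2\big(\sigma_n^2\|r_n\|^2-\|e_n\|^2\big).$$

Since $\|e_n\|\le\sigma_n\|r_n\|$, (7) follows. Monotonicity of $M$ gives $\Omega\subset H_n$. □

The following conventions are used in the proofs of Theorems 1 and 2, where $\Lambda<1$. Translate so that $x_1=0$, and put

$$v_n=x_n-x_{n-1},\qquad a_n=\|x_n\|^2-\|x_{n-1}\|^2,\qquad b_n=\|v_n\|^2.$$

For $n\ge2$, (4) and a direct expansion give

$$0\le b_n\le a_n,\qquad \Theta_n:=\|w_n\|^2-\|x_n\|^2=\Lambda a_n+\Lambda(1+\Lambda)b_n. \tag{8}$$

Fix $N$ and a pair $(p,q)$ with $q\in Mp$, and set

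$$R=\|x_0\|+\|p\|+t_N\|q\|,\qquad \varepsilon_n=\ell_nR/t_N,\qquad K_0=5+4\ell_1L.$$

Thus $\ell_n\|q\|\le\varepsilon_n$ and $\sum_{n\le N}\varepsilon_n=R$. We have $\|w_n\|\le3\max\{\|x_n\|,R\}$ and $p=(I+\ell_nB)^{-1}(p-\ell_nAp+\ell_nq)$. Nonexpansiveness of the resolvent and monotonicity of $M$ therefore give

$$\|\psi_n-p\|\le K_0\max\{\|x_n\|,R\},\qquad \langle d_n,\psi_n-p\rangle\ge-\varepsilon_n\|\psi_n-p\|. \tag{9}$$

Constants in $O(\cdot)$ depend only on the quantities on which $K$ is allowed to depend.

**Theorem 1.** *Let $0\le\Lambda\le1/2$ and $x_1\in\operatorname{dom}B$. Then Algorithm 1 satisfies (3), with $K$ depending only on $\rho$, $\beta$, and $\ell_1L$.*

*Proof.* Take $p=0$, and let $q$ be the element of least norm in $M0$. We must show that $\|x_{N+1}\|=O(R)$.

Call $m$ *good* if $\sigma_m\le\sqrt\rho$, and *bad* otherwise. At a bad index, $\ell_{m+1}<\sqrt\rho\,\ell_m$. All stepsizes are at least $\min\{\ell_1,\rho/L\}$, so there are $O(1)$ bad indices.

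*Part 1.* We show that each $n\le N+1$ with $\|x_n\|>2R$ has a *parent* $m<n$ and a point $z\in C_n$ such that

$$\|x_n\|\le\|z\|\le K_0\max\{\|x_m\|,R\}, \tag{10}$$

and, if $m$ is good,

$$\langle z,w_m-z\rangle\ge-O(\varepsilon_m\|x_n\|). \tag{11}$$

The path of Lemma 2 starts outside $C_n$ and ends in $C_n$. Let $z=z(s)$ be its first point in $C_n$. There are $m<n$ and $s_i\uparrow s$ with $z_i=z(s_i)\notin H_m$. By (6) and monotonicity,

$$0\le\Gamma_m<\langle d_m,z_i-\psi_m\rangle\le\frac{\ell_m}{s_i}\langle z_i,\psi_m-z_i\rangle.$$

Put $\xi=\langle\hat z,\psi_m-z\rangle$. Since $\ell_m\|z_i\|/s_i\le\varepsilon_m$, passing to the limit gives

$$\xi\ge0,\qquad\Gamma_m\le\varepsilon_m\xi,\qquad\langle d_m,z\rangle\ge\langle d_m,\psi_m\rangle.$$

The first inequality gives $\|z\|\le\|\psi_m\|$, so (10) follows from (9). The third, together with (9), gives $\langle d_m,\hat z\rangle\ge-K_0\varepsilon_m$.

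Now let $m$ be good. From $(1-\sigma_m)r_m=d_m+(e_m-\sigma_mr_m)$ and (7),

$$\langle\hat z,w_m-z\rangle=\xi+\langle\hat z,r_m\rangle\ge\xi-\frac{K_0\varepsilon_m+\sqrt{2\varepsilon_m\xi/(1-\beta)}}{1-\sqrt\rho}\ge-O(\varepsilon_m).$$

As $\|z\|\le K_0\|x_n\|$, this proves (11).

*Part 2.* We derive an energy inequality along a chain of parents. Start from $n$ with $\|x_n\|>2R$. Pass to the parent $m$ for as long as $m$ is good and $\|x_m\|>2R$. This produces indices $2\le n_0<\dots<n_J=n$. In Parts 2 and 3, abbreviate $v_{n_j},a_{n_j},b_{n_j}$ to $v_j,a_j,b_j$, and put

$$y_j=x_{n_j}-x_{n_{j-1}},\qquad\alpha_j=\|x_{n_j}\|^2-\|x_{n_{j-1}}\|^2.$$

By (4), the following quantities are nonnegative:

$$\begin{aligned}\pi_j&=\alpha_j-a_j-\|y_j-v_j\|^2,\\ S_j&=a_{j-1}+\alpha_j-\|v_{j-1}+y_j\|^2,\\ U_j&=a_{j-2}+\alpha_{j-1}+\alpha_j-\|v_{j-2}+y_{j-1}+y_j\|^2.\end{aligned}$$

Let $w=w_{n_{j-1}}$, and let $z$ be the point attached to $n_j$ in Part 1. By (11) and (4),

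$$\|w\|^2-\|x_{n_j}\|^2\ge\|w-z\|^2+\|z-x_{n_j}\|^2-\delta_j\ge\tfrac12\|w-x_{n_j}\|^2-\delta_j,$$

where $\delta_j\ge0$ and $\sum_j\delta_j=O(R\|x_n\|)$. By (8), this reads

$$\alpha_j+\tfrac12\|y_j\|^2\le\Lambda\big(a_{j-1}+b_{j-1}+\langle y_j,v_{j-1}\rangle\big)+\tfrac12\Lambda^2b_{j-1}+\delta_j.$$

The right side is convex in $\Lambda$, so the inequality remains true with $\Lambda$ replaced by at least one of $0$ and $1/2$. In either case,

$$\alpha_j+\tfrac12\|y_j\|^2-\tfrac12\langle y_j,v_{j-1}\rangle\le\tfrac12a_{j-1}+\tfrac58b_{j-1}+\tfrac32\delta_j.$$

For the value $0$, we used $-2\langle y_j,v_{j-1}\rangle\le\|y_j\|^2+b_{j-1}$. Eliminate the inner product by the definition of $S_j$, and put $u_j=y_j-v_j/2$. The result is

$$\big(a_j+\tfrac12b_j\big)+\pi_j+2\|u_j\|^2+\tfrac13S_j\le\big(a_{j-1}+\tfrac12b_{j-1}\big)+2\delta_j. \tag{12}$$

*Part 3.* We bound the growth along the chain. Put $D^2=\|x_{n_0}\|^2+R\|x_n\|$ and $V^2=\sum_jb_j$. By (12), each of $\max_ja_j$, $\sum\pi_j$, $\sum\|u_j\|^2$, and $\sum S_j$ is $O(D^2)$.

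Write $\approx$ for equality up to $O(D^2+DV)$. By the Cauchy–Schwarz inequality, in the sums below we may replace $y_j$ by $v_j/2$ and $\alpha_j$ by $a_j+b_j/4$. We may also add or remove a bounded number of end terms. Hence

$$0\approx\sum S_j\approx2\sum(a_j-b_j)+\tfrac12\sum\|v_j-v_{j-1}\|^2.$$

Both sums on the right are nonnegative, so both are $\approx0$. Then $\sum\|v_j-v_{j-2}\|^2\approx0$ as well, and

$$\sum a_j\approx\sum\langle v_j,v_{j-1}\rangle\approx\sum\langle v_j,v_{j-2}\rangle\approx V^2.$$

Consequently,

$$0\le\sum U_j\approx\big(1+\tfrac54+\tfrac54-4\big)V^2=-\tfrac12V^2.$$

Thus $V=O(D)$, and $\|x_n\|^2=\|x_{n_0}\|^2+\sum\alpha_j=O(D^2)$. It follows that $\|x_n\|=O(\|x_{n_0}\|+R)$.

*Part 4.* Let $m$ be the parent of $n_0$. By (10) and Part 3, $\|x_n\|=O(\max\{\|x_m\|,R\})$. If $\|x_m\|>2R$, then $m$ is bad, and we repeat the argument from $m$. There are $O(1)$ repetitions, so $\|x_n\|=O(R)$. □

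## 4. The Threshold for a Minimization Problem

For smooth minimization with short steps, the range of inertia can be enlarged. The gradient can also be measured at any point, not only at $x_1$.

**Theorem 2.** *Let $B=0$ and $A=\nabla f$, where $f$ is convex, attains its minimum, and has an $L$-Lipschitz gradient. Suppose that $\ell_1L\le1/50$ and $0\le\Lambda<\Lambda_*$. Then there is $K$, depending only on $\Lambda$, such that*

$$\|x_{N+1}-x_1\|\le K\big(\|x_1-x_0\|+\|p-x_1\|+t_N\|\nabla f(p)\|\big)\quad\text{for all }p\in\mathcal H. \tag{13}$$

*In particular, (3) holds.*

*Proof.* Take $q=\nabla f(p)$ and $\varrho=\|x_{N+1}\|$. Note that $\Lambda<0.682$, $K_0\le6$, $\Delta_n>0$, and $\|d_n\|\ge\frac{49}{50}\|r_n\|>0$. For $n\ge2$, define

$$Z_n=\{\eta:f(\eta)\le\min_{k<n}f(\psi_k)\},\qquad\zeta_n=\operatorname{dist}(0,Z_n).$$

The sequence $\zeta_n$ is nondecreasing. Convexity and (6) give $Z_n\subset C_n$. Since $Z_{n+1}$ contains some $\psi_k$ with $k\le n$, (9) yields

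$$\|x_{n+1}\|\le\zeta_{n+1}\le7\max\{\|x_n\|,R\}.$$

Let $n_*-2$ be the last index $n\in[1,N+1]$ with $\|x_n\|\le2R$. If $n_*>N$, then $\varrho\le98R$ and we are done. Otherwise $\varrho>2R$ and $\zeta_{n_*}\le98R$, and it suffices to prove $\varrho^2=O(\varrho R)$.

Call $n\in[n_*,N]$ *interior* if $w_n\in\operatorname{int}C_n$. Call it a *record* if it is interior and $\zeta_{n+1}>\zeta_n$.

*Part 1.* We bound the progress between records. Let $n\in[n_*,N]$ satisfy $\zeta_{n+1}>\zeta_n$, and put $z=P_{Z_{n+1}}0$. Then $f(z)=f(\psi_n)$, and this value is not minimal because $d_n\ne0$. The multiplier rule gives $\nabla f(z)=-\lambda\hat z$ with $\lambda>0$. Monotonicity between $z$ and $p$ gives $\lambda(\|z\|-R)\le\|q\|(\|z\|+R)$, so $\ell_n\lambda\le3\varepsilon_n$.

Put $g=\nabla f(w_n)$ and $Q=\ell_n\|g\|^2/\lambda$. By convexity, $f(w_n)-f(z)\le\langle g,w_n-\psi_n\rangle=\lambda Q$. Hence (5) gives

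$$\|g-\nabla f(z)\|^2\le2L\lambda(Q+\|w_n\|-\zeta_{n+1}).$$

Combining this with $\|g\|^2\le\frac54\|g-\nabla f(z)\|^2+5\lambda^2$ and $\ell_nL\le1/50$, we obtain

$$0\le19Q\le\|w_n\|-\zeta_{n+1}+300\varepsilon_n. \tag{14}$$

In particular, at a record,

$$\zeta_{n+1}^2\le\|x_n\|^2+\Theta_n+O(\varrho\varepsilon_n). \tag{15}$$

Suppose instead that $n$ is not interior. Then $f(w_n)\ge\min_{k<n}f(\psi_k)$, because the corresponding strict sublevel set is an open subset of $C_n$. Therefore

$$\lambda(\zeta_{n+1}-\zeta_n)\le f(P_{Z_n}0)-f(z)\le\lambda Q,$$

and (14) gives $\zeta_{n+1}\le\frac{19}{20}\zeta_n+\frac1{20}\|w_n\|+15\varepsilon_n$. Square this, and use $\|w_n\|^2-\zeta_n^2\le\Theta_n\le1.83a_n$, to get

$$\zeta_{n+1}^2\le\zeta_n^2+0.0915\,a_n+O(\varrho\varepsilon_n). \tag{16}$$

This is trivial when $\zeta_{n+1}=\zeta_n$, so it holds at every index in $[n_*,N]$ that is not a record.

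Now let $n\in[n_*,N+1]$. If no record precedes $n$, summing (16) gives

$$\|x_n\|^2=O(\varrho R). \tag{17}$$

If $m$ is the last record before $n$, then (15) and (16) give

$$0.9085\sum_{m<k<n}a_k+a_n\le\Theta_m+O\Big(\varrho\sum_{k=m}^{n-1}\varepsilon_k\Big). \tag{18}$$

*Part 2.* We show that only the newest cut is active at an interior index $n$. Since $x_n=(w_n+\Lambda x_{n-1})/(1+\Lambda)$, we have $x_n\in\operatorname{int}C_{n-1}$. Hence $x_n=P_{H_{n-1}}0$, so

$$H_{n-1}=\{\eta:\langle\hat x_n,\eta\rangle\ge\|x_n\|\},\qquad d_{n-1}=-\|d_{n-1}\|\hat x_n.$$

As $\psi_{n-1}\in H_{n-1}$, (9) gives $\|d_{n-1}\|(\|x_n\|-R)\le6\varepsilon_{n-1}\|x_n\|$. Thus $\|r_{n-1}\|=O(\varepsilon_{n-1})$. By (6), $w_{n-1}\notin H_{n-1}$, so $w_{n-1}$ lies within $\|r_{n-1}\|$ of the boundary of $H_{n-1}$. Therefore $\langle x_n,x_n-w_{n-1}\rangle=O(\varrho\varepsilon_{n-1})$, which is the relation

$$a_n+b_n=\Lambda\big(a_{n-1}+b_{n-1}+2\langle v_{n-1},v_n\rangle\big)+O(\varrho\varepsilon_{n-1}). \tag{19}$$

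*Part 3.* Define the energy

$$W_n=(1+\Lambda^2)(a_{n-1}+a_n)+2\Lambda b_{n-1}+2b_n.$$

We claim that at an interior index, up to errors $O(\varrho\varepsilon_{n-1})$,

$$3.3\,\Theta_n\le W_n\le3.27\,(0.9085\,a_{n-1}+a_n). \tag{20}$$

These errors are omitted in this part. Write $a,b,a',b'$ for $a_{n-1},b_{n-1},a_n,b_n$, and put $c=\langle v_{n-1},v_n\rangle$. By (4), $b+b'+2c\le a+a'$. With (19), this gives

$$(1-\Lambda)a'+(1+\Lambda)b'\le2\Lambda a. \tag{21}$$

In particular $b'\le\Lambda a$, so $2b'\le\frac15\Lambda a+\frac95a'$. Hence

$$W_n\le\big((1+\Lambda)^2+\tfrac15\Lambda\big)a+\big(\tfrac{14}5+\Lambda^2\big)a'\le2.97a+3.27a',$$

which proves the upper bound.

For the lower bound, insert $2c\le2b+b'/2$ in (19). This gives $2\Lambda b\ge\frac23a'+\frac{2-\Lambda}3b'-\frac23\Lambda a$, and so

$$W_n\ge\big(1+\Lambda^2-\tfrac23\Lambda\big)a+\big(\tfrac53+\Lambda^2\big)a'+\tfrac{8-\Lambda}3b'.$$

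The first coefficient is at least $1.48\Lambda$ on $[0,0.682]$. Using (21), we get

$$W_n-3.3\Theta_n\ge(2.406-4.04\Lambda+\Lambda^2)a'+(3.406-2.894\Lambda-3.3\Lambda^2)b'.$$

Both coefficients decrease on $[0,0.682]$. At the right endpoint they exceed $0.11$ and $-0.11$, respectively. Since $a'\ge b'$, (20) follows.

*Part 4.* We show that the energy decreases, up to an error, when $n-1$ and $n$ are both interior. Since $w_n\in C_{n-3}$, the number $T=2\langle x_{n-3},w_n-x_{n-3}\rangle$ is nonnegative. Explicitly,

$$T=a_{n-2}+a_{n-1}-\|v_{n-2}+v_{n-1}\|^2+(1+\Lambda)\big(a_n-b_n-2\langle v_n,v_{n-2}+v_{n-1}\rangle\big).$$

Put $\kappa=(\Lambda^2+2\Lambda-1)/(1-\Lambda^2)$ and

$$T'=T+(1+\Lambda)\|v_{n-2}-\kappa v_{n-1}+v_n\|^2\ge0.$$

Expansion gives

$$\begin{aligned}T'={}&a_{n-2}+a_{n-1}+(1+\Lambda)a_n+\Lambda b_{n-2}+\big((1+\Lambda)\kappa^2-1\big)b_{n-1}\\&-\frac{2\Lambda(1+\Lambda)}{1-\Lambda}\langle v_{n-2},v_{n-1}\rangle-\frac{4\Lambda}{1-\Lambda}\langle v_{n-1},v_n\rangle.\end{aligned}$$

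Eliminate the inner products by (19) at $n-1$ and at $n$. This yields

$$W_{n-1}-W_n=(1-\Lambda)T'+\delta\,b_{n-1}+O\big(\varrho(\varepsilon_{n-2}+\varepsilon_{n-1})\big), \tag{22}$$

where

$$\delta=4(1-\Lambda)-(1-\Lambda^2)\kappa^2=\frac{3-6\Lambda^2-\Lambda^4}{1-\Lambda^2}.$$

The hypothesis $\Lambda<\Lambda_*$ makes $\delta$ positive.

*Part 5.* We combine the estimates. Put $\theta=\min\{\delta/2,1/100\}$ and

$$\Psi_n=W_n+\theta\big(a_n+0.4\|x_n\|^2\big).$$

Let $n$ be interior and preceded by a record. We claim that some interior $m<n$ satisfies

$$\Psi_n\le\Psi_m+O\Big(\varrho\sum_{k=m-1}^{n-1}\varepsilon_k\Big). \tag{23}$$

Errors of this size are omitted in the two cases below.

If $n-1$ is interior, take $m=n-1$. Relation (19) says that $a_n=\Theta_{n-1}-\|v_n-\Lambda v_{n-1}\|^2$, so $1.4a_n\le a_{n-1}+2b_{n-1}$. By (22),

$$\Psi_n-\Psi_m\le-\delta b_{n-1}+\theta(1.4a_n-a_{n-1})\le0.$$

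Otherwise, let $m\le n-2$ be the last record before $n$. By (18) and (20),

$$\Psi_n-\Psi_m\le W_n-W_m+1.4\,\theta\sum_{m<k\le n}a_k\le\Big(3.27-3.3+\frac{0.014}{0.9085}\Big)\Theta_m\le0.$$

This proves (23).

Iterate (23) until reaching an interior index $k$ preceded by no record. There $\Psi_k=O(\|x_k\|^2)=O(\varrho R)$ by (17). Each $\varepsilon_i$ is counted at most twice along the way. Hence $\Psi_n=O(\varrho R)$, and so $\|x_n\|^2=O(\varrho R)$, for every interior $n$. Finally, apply (17) or (18) with $n=N+1$, using $\Theta_m\le1.83\|x_m\|^2$. This gives $\varrho^2=O(\varrho R)$. □

**Corollary 1.** *Under the hypotheses of Theorem 2, let $x_0=x_1=y_1$ and $y_{k+1}=y_k-\ell_1\nabla f(y_k)$. Then*

$$\|x_{N+1}-x_1\|\le3K\|y_{N+1}-x_1\|.$$

*Proof.* Put $p=y_{N+1}$ and $\ell=\ell_1$. For $\ell L\le1$, the standard estimates for the gradient method state that $\|\nabla f(y_k)\|$ is nonincreasing and that

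$$f(y_k)-f(y_{k+1})\ge\tfrac\ell2\|\nabla f(y_k)\|^2,\qquad2\ell\big(f(y_{k+1})-f(p)\big)\le\|y_k-p\|^2-\|y_{k+1}-p\|^2.$$

Summation gives $\frac12N(N-1)\ell^2\|\nabla f(p)\|^2\le\|p-x_1\|^2$. Thus $N\ell\|\nabla f(p)\|\le2\|p-x_1\|$ for $N\ge2$. For $N=1$, this follows from $\|\nabla f(y_2)\|\le\|\nabla f(y_1)\|$. Now apply (13), with $t_N\le N\ell$. □

## 5. Exponential Acceleration above the Threshold

The square in $T'$ vanishes when $v_{n-2}+v_n=\kappa v_{n-1}$, which is the recurrence of a rotation when $|\kappa|<2$. This suggests placing the iterates on a spiral that winds around a narrow cone.

**Lemma 5.** *Let $\Lambda>\Lambda_*$. There are $\gamma>1$, $\tau\in(0,10^{-3}]$, and unit vectors $\nu_k\in\mathbb R^3$, $k\in\mathbb Z$, such that $c_j=\langle\nu_k,\nu_{k+j}\rangle$ is positive and independent of $k$, and*

$$(1+\Lambda)c_1-\frac{\Lambda c_2}\gamma\ge\gamma,\qquad(1+\Lambda)c_j-\frac{\Lambda c_{j-1}}\gamma\ge\gamma^{-j}+\tau\quad(j\ge0). \tag{24}$$

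*Moreover, $\inf_jc_j$ can be taken arbitrarily close to $1$.*

*Proof.* If $\Lambda>1$, take all $\nu_k$ equal and $\gamma=\Lambda$. Suppose that $\Lambda\le1$. Put $u=\sqrt{3+2\sqrt3}=2.5424\ldots$, and choose $\omega\in(0,\pi)$ with $2\cos\omega=u-1$. For a small angle $\varphi>0$, set

$$\nu_k=(\cos\varphi,\ \sin\varphi\cos k\omega,\ \sin\varphi\sin k\omega).$$

Then $c_j=1-sk_j$, where $s=(1-\cos\omega)\sin^2\varphi$ and $k_j=(1-\cos j\omega)/(1-\cos\omega)$. We have

$$k_0=0,\quad k_{\pm1}=1,\quad k_2=u+1,\quad k_3=u^2,\quad k_4=(u+1)(u-1)^2.$$

For every $j$, we also have $k_j\le4/(3-u)<8.75$ and $k_j-k_{j-1}\le1/\sin(\omega/2)<3$.

For $j\ge0$, put $j'=\min\{j,5\}$ and

$$g_j=\frac{k_j+\Lambda(k_j-k_{j-1})}{j'+\Lambda}.$$

The values above give $g_3>2.15$ and $g_j<2.11$ for $j\ne3$. Furthermore,

$$(3+\Lambda)\big(\Lambda u-1-(1-\Lambda)g_3\big)=(u^2-1)\Lambda^2+4u\Lambda-u^2-3.$$

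The right side increases with $\Lambda$. It vanishes at $\Lambda_*$, because $u\Lambda_*=\sqrt3$ and $u^2+\Lambda_*^2=4\sqrt3$. We can therefore fix $g>g_3$ with $\Lambda u-1-(1-\Lambda)g>0$.

Take $\gamma=1+gs$. As $s\to0$, uniformly in $j$,

$$\begin{aligned}(1+\Lambda)c_1-\Lambda c_2/\gamma-\gamma&=s\big(\Lambda u-1-(1-\Lambda)g\big)+O(s^2),\\(1+\Lambda)c_j-\Lambda c_{j-1}/\gamma-\gamma^{-j'}&=s(j'+\Lambda)(g-g_j)+O(s^2).\end{aligned}$$

Since $\gamma^{-j}\le\gamma^{-j'}$, every sufficiently small $s$ gives (24) for some $\tau>0$. □

**Theorem 3.** *Let $\Lambda>\Lambda_*$. There is $\gamma=\gamma(\Lambda)>1$ such that, for all $\rho,\beta\in(0,1)$, $\ell_1>0$, and $N\ge1$, there are problems in $\mathbb R^3$, with starting points, of the following kinds:*

*(a) $B=0$ and $A=\nabla f$, where $f$ is convex and $\nabla f$ is $L$-Lipschitz for any prescribed $L>0$;*

*(b) provided that $\rho\le2/5$: $A=0$, $B=\partial F$ with $F$ convex and polyhedral, and $x_0=x_1$.*

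*In both cases, $\|x_1-x_0\|\le2$ and $\ell_1\|q\|\le2$ for every $q$ in the range of $M$. Algorithm 1 stops at iteration $N+1$ with an exact solution, and*

$$\operatorname{dist}(x_1,\Omega)\ge\|x_{N+1}-x_1\|\ge\gamma^{N-1}.$$

*Proof.* Take the objects of Lemma 5. Put $\ell=\ell_1$ and

$$\chi=1-\rho+\tfrac\beta2\big(1-(1-\rho)^2\big).$$

Let $\mu>0$ be small, and set $\mu_n=\mu^n$ for $n\ge2$. In case (a), set $\mu_1=\mu$. In case (b), set $\mu_1=1/(\chi\ell)$, so that $\ell\mu_1\le5/3$.

*Part 1.* We prescribe the trajectory. Set $x_1=0$, $\varrho_1=0$, and $x_0=-\Lambda^{-1}(1-\chi\ell\mu_1)\nu_2$. Then $\|x_0\|\le2$, and $x_0=0$ in case (b). Define recursively

$$w_n=x_n+\Lambda(x_n-x_{n-1}),\qquad\varrho_{n+1}=\langle\nu_{n+1},w_n\rangle+\chi\ell\mu_n,\qquad x_{n+1}=\varrho_{n+1}\nu_{n+1}.$$

Then $\varrho_2=1$, and $\varrho_{n+1}\ge(1+\Lambda)c_1\varrho_n-\Lambda c_2\varrho_{n-1}$ for $n\ge2$. By induction, the first inequality in (24) gives $\varrho_{n+1}\ge\gamma\varrho_n$. The second, with $j=n-k-1$, then gives

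$$\langle\nu_{k+1},w_n\rangle\ge(\gamma^{-j}+\tau)\varrho_n\ge\varrho_{k+1}+\tau\qquad(1\le k<n). \tag{25}$$

For case (b) we need one more estimate. Let $c=\inf_jc_j$. We have $\langle\nu_2,w_2\rangle=1+\Lambda>1.681$. For $n\ge3$, we have $\langle\nu_2,w_n\rangle\ge((1+\Lambda)c-\Lambda)\varrho_n$ and $\varrho_n\ge(1+\Lambda)c$. Choosing $c$ close enough to $1$ in Lemma 5, we obtain

$$\langle\nu_2,w_n\rangle\ge1.68\qquad(n\ge2). \tag{26}$$

*Part 2.* We construct the objective. Put $h_k=\varrho_{k+1}+\tau/2$, except that $h_1=1.67$ in case (b). Define

$$F_k(x)=\mu_k\big(h_k-\langle\nu_{k+1},x\rangle\big),\qquad F=\max\{0,F_1,\dots,F_N\}.$$

Let $\mathcal U_n$ be the open ball of radius $\tau/4$ about $w_n$, except that in case (b) the ball $\mathcal U_1$ is centered at $\nu_2/\chi$.

On $\mathcal U_n$, (25) and (26) give $F_k<0$ for $k<n$. For $n\le N$, the definitions give $F_n\ge\mu_n\tau/4$ on $\mathcal U_n$. Since $N$ is fixed, all the points involved stay bounded as $\mu\to0$, so $F_k=O(\mu^k)$ on $\mathcal U_n$ for $k>n$. Hence, for small $\mu$,

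$$F=F_n\text{ on }\mathcal U_n\quad(n\le N),\qquad F=0\text{ on }\mathcal U_{N+1}.$$

In particular, $w_{N+1}$ minimizes $F$. All subgradients of $F$ have norm at most $\mu_1\le2/\ell$.

In case (a), let $f(x)=\min_y\{F(y)+\frac L2\|x-y\|^2\}$ be the Moreau envelope. It is convex, has the same minimizers as $F$, and has an $L$-Lipschitz gradient of norm at most $\mu_1$. Moreover, $\nabla f(x)=-\mu_n\nu_{n+1}$ whenever $n\le N$ and $x+\mu_n\nu_{n+1}/L\in\mathcal U_n$.

*Part 3.* We check by induction that Algorithm 1 follows the trajectory. Suppose that it has done so up to $x_n$, where $n\le N$, and that $\ell_n=\ell$. For small $\mu$, Part 2 gives, in both cases,

$$\psi_n=w_n+\ell\mu_n\nu_{n+1},\qquad Aw_n=A\psi_n.$$

Hence $\ell_{n+1}=\ell$, $\sigma_n=\rho$, and $d_n=r_n=-\ell\mu_n\nu_{n+1}$. Since $(\beta+\Delta_n)/2=\chi$, formula (6) becomes

$$H_n=\{\eta:\langle\nu_{n+1},\eta\rangle\ge\varrho_{n+1}\}.$$

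The prescribed $x_{n+1}$ is the point of least norm in $H_n$. It is also a convex combination of $x_n\in C_n$ and $w_{n+1}$, and $w_{n+1}\in C_n$ by (25). Therefore $x_{n+1}=P_{C_{n+1}}0$.

At iteration $N+1$, the point $w_{N+1}$ is a solution and the algorithm stops. Finally, $\Omega\subset C_{N+1}$ gives $\operatorname{dist}(0,\Omega)\ge\varrho_{N+1}\ge\gamma^{N-1}$. □

**Corollary 2.** *On the problems of Theorem 3, run RITT from the same starting points, with any inertial parameters in $[0,1]$ and any stepsizes in $(0,\ell_1]$. It needs at least $\frac13\gamma^{(N-1)/2}$ iterations to halve the distance to $\Omega$.*

*Proof.* Its iterates satisfy $x_{n+1}=w_n-\beta d_n$, and $\|d_n\|\le2$ because $d_n\in\ell_nM\psi_n$. Thus $\|x_{n+1}-x_n\|\le2(n+1)$ and $\|x_{n+1}-x_1\|\le4n^2$. Halving the distance requires $4n^2\ge\gamma^{N-1}/2$. □

## 6. Discussion

*Remark 1.* In Theorem 3, the right side of (3) is at most $2K(N+1)$, while the left side is at least $\gamma^{N-1}$. Theorems 2 and 3(a) therefore identify $\Lambda_*$ as the exact threshold for (3) in unconstrained smooth convex minimization with $\ell_1L\le1/50$ and arbitrary starting pairs. The threshold is the same for all $\rho$ and $\beta$ and in every dimension at least three.

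*Remark 2.* The speed limits concern the distance traveled, uniformly over a class of problems. They do not describe the asymptotic rate near a solution, and they are compatible with the constant-factor savings reported in [1]. The objectives in Theorem 3 depend on $N$ and on the parameters. They show that exponential acceleration is possible, but not that it is typical.

*Remark 3.* We have not decided the endpoint $\Lambda=\Lambda_*$, nor whether the threshold in Remark 1 changes when $x_0=x_1$ is imposed. For general inclusions, or for longer steps, Theorems 1 and 3 place the threshold for (3) in $[1/2,\Lambda_*]$, and its exact value remains open.
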